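# The Relative Complexity of Maximum Likelihood Estimation and Sampling under the Easiest Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Tosh and Dasgupta (2019) showed that, under any reasonable prior, posterior sampling is at least as hard as maximum-likelihood (ML) estimation. We ask whether some prior attains this bound. The answer is yes for every model whose observations depend on a bounded number of finite-valued parameters and have positive likelihood. Either ML estimation is NP-hard, or an explicit conjugate prior makes MAP estimation, sampling and the marginal likelihood all polynomial-time. Without positivity the answer is no. In planted 2-SAT, ML estimation takes linear time, but sampling is NP-hard under *every* prior whose weights are at least $2^{-\mathrm{poly}(n)}$.

**Keywords:** Hardness, dichotomy theorems, sampling, conjugate priors

## 1. Introduction

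Given a likelihood and some data, one may maximize the likelihood, or one may choose a prior and work with the posterior. Tosh and Dasgupta (2019) proved that the second course is never the easier one. By duplicating the data, they reduced ML estimation to both MAP estimation and posterior sampling. Their reduction asks very little of the prior, so it bounds the complexity of a whole class of priors at once.

Is this bound tight? There are models in which ML estimation is easy and sampling is hard, but the standard examples fix a particular prior. They leave the modeler a familiar response, which is to choose a more convenient one. The real converse question is therefore this: *if ML estimation is tractable, must there be a prior under which Bayesian inference is tractable?*

We study this question for local models, in which each observation involves a bounded number of discrete parameters. They include block models, paired comparisons, pooled tests, sparse parity codes and planted constraint satisfaction problems. We prove the converse for all local models with positive likelihood. We then show that it fails for one of the simplest models in which the likelihood can vanish.

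### 1.1. Which priors count

A point mass is always easy to sample, so some restriction is needed. Full support is not enough. On $\{0,1\}^n$, read $\theta$ as an integer and give it weight proportional to $e^{-n\theta}$. Conditioned on any set, this prior is almost a point mass on the set's least element. Such doubly exponentially small weights are also what the reduction of Tosh and Dasgupta must exclude. For finite parameter spaces their condition reads as follows.

**Definition 1** *A prior is a sequence $\nu=(\nu_n)$ of distributions, one for each dimension $n$. It is* thick *if there is an integer $c\ge1$ such that $\nu_n(\theta)\ge \exp(-n^c)$ for all $n\ge2$ and all $\theta$.*

Our hardness results assume nothing else about the prior, not even that it is computable.

### 1.2. Overview of results

Section 3 treats positive local models, over any finite alphabet and of any arity. Unless ML estimation is NP-hard, a conjugate prior makes the posterior of every data set exponentially close to a distribution that is given by a small, efficiently constructible branching program (Theorem 7). So, assuming $NP\neq RP$, ML estimation is tractable if and only if sampling is tractable under some thick prior.

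Section 4 shows that no thick prior makes sampling tractable for planted 2-SAT, unless $NP=RP$ (Theorem 10). It also classifies the binary models whose observations are hard constraints. Among these, 2-SAT is the only obstruction to the converse (Theorem 11).

The prior of Section 3 is a heavy one, with $O(n)$ pseudo-observations of each kind. Section 5 shows that in our running example, paired comparisons, one pseudo-observation of each kind is enough. With none, sampling is #BIS-hard.

We do not settle the question for continuous parameters, or for general models with zeros.

### 1.3. Methodology

The algorithm applies duplication to the prior. Suppose every possible observation has been seen many times. We show that two nearly optimal parameters then cannot improve the fit to any single observation by trading coordinates. If two blocks of coordinates contain each label equally often, then by symmetry the effects of trading them sum to zero over all observations. Hence every one of these effects is zero. The posterior can thus be read from left to right while remembering only label counts.

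The hardness proof must cope with a prior that might cancel any fixed gadget. We let the sampler itself find a region where the prior is harmless. We track two nested subcubes around a random point. If the sampler never reveals a large independent set, its outputs let us bring the masses of the two cubes close together. An averaging argument shows that these masses must stay far apart.

### 1.4. Related work, including connection with constraint satisfaction

Sampling is known to be harder than optimization for various fixed measures (Jerrum et al., 1986; Goldberg and Jerrum, 2007; Sontag and Roy, 2011; Talwar, 2019). For binary hard constraints and the uniform prior, Dyer et al. (2010) gave a trichotomy in which only affine constraints are known to be easy. Its middle class is equivalent to #BIS, the problem of approximately counting independent sets in bipartite graphs, whose complexity is open. Once the prior is free, our classifications have no such middle class.

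Blum (1994) and Hazan and Koren (2016) separated batch learning or optimization from online learning, using cryptography and oracles respectively. These results bear on our question because posteriors yield online predictors. They cannot give Theorem 10, however: planted 2-SAT has only $O(n^2)$ possible observations, so prediction with polynomial regret is easy.

Local models are a variant of the graphical channels of Abbe and Montanari (2013). Their ML problems are valued constraint satisfaction problems. For rational costs, Thapper and Živný (2016) proved that each finite-valued problem is NP-hard or is solved by the basic linear program. Lemma 4 is their dichotomy, adapted to log-likelihoods. Since these are irrational, we give a separate short proof. It borrows the reduction from maximum cut (Cohen et al., 2006), the simulation of constants (Huber et al., 2014), and the view of fractional solutions as assignments to covers (Vontobel and Koetter, 2005). What Theorem 7 adds is the passage from optimization to sampling.

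Dynamic programming over label counts is standard when all pairs interact identically (Flach, 2012). Here the data supply arbitrary interactions, which may be much stronger than the prior. Section 5 uses affine lower bounds on submodular energies, as do Djolonga and Krause (2014).

## 2. Preliminaries and definitions

A *local model* consists of finite sets $D$ and $Y$, an arity $r$, and rational conditional probabilities $W(y\mid a)$ for $y\in Y$ and $a\in D^r$. These are fixed, and $q=|D|$. In dimension $n$ the parameter is $\theta\in D^n$. An observation is a pair $(I,y)$, where $I$ is uniform on $[n]^r$ and $y\sim W(\cdot\mid\theta_I)$. Indices may repeat. A data set $X$ is a sequence of observations, with likelihood
$$p(X\mid\theta)=\prod_{(I,y)\in X}n^{-r}\,W(y\mid\theta_I).$$
The model is *positive* if every entry of $W$ is positive, and *flat* if all nonzero entries are equal.

The *conjugate prior with pseudo-count $M$* is
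$$\nu_n(\theta)\ \propto\ \prod_{I\in[n]^r}\prod_{y\in Y}W(y\mid\theta_I)^M .$$
For a positive model it is thick whenever $M\le\mathrm{poly}(n)$.

### 2.1. Estimation problems

Fix a model and a prior $\nu$, and write $\nu_X$ for the posterior.

> *Input:* The dimension $n$ and an accuracy parameter $b$, both in unary, and a data set $X$ whose likelihood is not identically zero.
>
> *Output for* MLE: A parameter that maximizes $\log p(X\mid\theta)$ to within $1/b$.
>
> *Output for* MAP: A parameter that maximizes $\log\nu_X(\theta)$ to within $1/b$.
>
> *Output for* SAMPLING: A draw from a distribution within total variation distance $1/b$ of $\nu_X$.
>
> *Output for* EVIDENCE: The value $\log\sum_\theta\nu_n(\theta)p(X\mid\theta)$, to within $1/b$.

### 2.2. Two examples

In *paired comparisons*, each of $n$ players is weak or strong, so $D=\{0,1\}$. An observation records the winner of a game between players $i$ and $j$. Equal players win equally often, and a strong player beats a weak one with a fixed rational probability $p\in(1/2,1)$. This is the Bradley–Terry model with two skill levels. Its negative log-likelihood is an affine function plus $\sum_{i,j} w_{ij}\mathbf 1[\theta_i\ne\theta_j]$ with $w_{ij}\ge0$. So MLE is a minimum cut problem.

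In *planted 2-SAT*, $D=\{0,1\}$, $r=2$, $Y=\{0,1\}^2$, and $W(y\mid a)=\frac13\mathbf 1[y\ne a]$. An observation is a random clause satisfied by $\theta$. Any satisfiable 2-CNF formula is a valid data set, with unit clauses arising from repeated indices. MLE takes linear time (Aspvall et al., 1979). The posterior is the prior conditioned on the satisfying assignments.

## 3. For positive models, sampling can be made as easy as ML estimation

Fix a positive model and let $\phi_y=-\log W(y\mid\cdot)$.

### 3.1. Aligned pairs

Let $V$ be a finite set of variables. A *term* is an expression $\phi_y(\cdot,\dots,\cdot)$ in which each of the $r$ slots holds a variable from $V$ or a constant from $D$. It defines a function on $D^V$. Let $\mathcal T$ be the set of all terms, and $\mathcal T_0$ the set of terms without constants. An *energy* is a combination $E=\sum_t w_t\,t$ with real weights $w_t\ge0$.

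For $x,z\in D^V$ and $A\subseteq[r]$, let $t_A(x,z)$ be the value of $t$ when the variables in the slots of $A$ are read from $x$ and the others from $z$. Define
$$\delta_{t,A}(x,z)=t_A(x,z)+t_A(z,x)-t(x)-t(z).$$

**Definition 2** *Let $\mathcal S$ be $\mathcal T$ or $\mathcal T_0$. Assignments $x,z$ are* $\mathcal S$-aligned *if $\delta_{t,A}(x,z)\ge0$ for all $t\in\mathcal S$ and all $A\subseteq[r]$.*

The *type* of a string over $D$ records how often each label occurs in it.

**Lemma 3** *Suppose $x,z$ are $\mathcal S$-aligned and their restrictions to $P\subseteq V$ have the same type. Obtain $x',z'$ from $x,z$ by exchanging their coordinates in a set $Q\subseteq P$. Then every energy $E$ with terms in $\mathcal S$ satisfies $E(x')+E(z')=E(x)+E(z)$.*

**Proof** Pick a permutation $\sigma$ of $P$ with $z_v=x_{\sigma(v)}$ for $v\in P$. Fix $A$, and let $\mathcal S_A$ consist of the terms in $\mathcal S$ whose slots in $A$ all hold variables from $P$. Applying $\sigma$ to the variables in those slots gives a bijection $t\mapsto t^\sigma$ of $\mathcal S_A$. We have
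$$t_A(z,x)=t^\sigma(x),\qquad t^\sigma_A(x,z)=t(z).$$
Hence $\sum_{t\in\mathcal S_A}\delta_{t,A}(x,z)=0$. The summands are nonnegative, so they all vanish.

Now take any $t\in\mathcal S$, and let $A$ be the set of its slots that hold variables from $Q$. Then $t\in\mathcal S_A$, and $t(x')+t(z')-t(x)-t(z)=\delta_{t,A}(x,z)=0$. ∎

### 3.2. The linear program

The *basic linear program* of an energy $E$ has a distribution $p_v$ on $D$ for each variable and a distribution $\mu_t$ on $D^r$ for each term. If slot $k$ of $t$ holds the variable $v$, the $k$th marginal of $\mu_t$ must equal $p_v$. If the slot holds a constant, the marginal must be the point mass there. The objective is $\sum_t w_t\,\mathbb E_{\mu_t}[\phi_{y(t)}]$, where $\phi_{y(t)}$ is the function used by $t$. Its minimum $\mathrm{LP}(E)$ is at most $\min E$.

The following form of the Thapper–Živný dichotomy is proved in Appendix A.

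**Lemma 4** *For every positive model, either MLE is NP-hard, or $\mathrm{LP}(E)=\min E$ for every energy $E$. In the second case, an exact minimizer of any energy with integer weights, given in unary, can be found in polynomial time.*

### 3.3. The algorithm

Assume the second case of Lemma 4. Let $\gamma$ be the least nonzero value of $|\delta_{t,A}(x,z)|$, or $1$ if there is none. Only finitely many values occur, so $\gamma>0$ depends only on the model. Fix an integer $C>3\log(2q)/\gamma$, and set
$$M=Cn,\qquad \Delta=n\log(2q),\qquad\text{so that } M\gamma>3\Delta .$$
Under the conjugate prior with pseudo-count $M$, the posterior is proportional to $e^{-H}$. Here $H$ is an energy on $[n]$ that gives each term of $\mathcal T_0$ an integer weight of at least $M$, and uses no other terms. Let $H^*=\min H$.

**Lemma 5** *If $H(x)+H(z)\le 2H^*+3\Delta$, then $x,z$ are $\mathcal T_0$-aligned.*

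**Proof** Suppose $\delta_{t,A}(x,z)<0$ for some $t\in\mathcal T_0$. Average the solutions of the linear program that correspond to $x$ and $z$. Then $\mu_t$ is uniform on two tuples. Exchange their entries in the slots of $A$. This changes no marginal, and the objective becomes
$$\tfrac12\big(H(x)+H(z)+w_t\,\delta_{t,A}(x,z)\big)\ \le\ H^*+\tfrac12(3\Delta-M\gamma)\ <\ H^*.$$
This contradicts $\mathrm{LP}(H)=H^*$. ∎

The *excess* of a prefix $u\in D^k$ is $e(u)=\min_{s\in D^{n-k}}H(us)-H^*$. It is zero for the empty prefix and never decreases as $u$ is extended. Substituting constants for a prefix leaves an energy. So by Lemma 4, the rational number $\exp(-e(u))$ can be computed exactly in polynomial time.

**Lemma 6** *Let $u,u'$ be prefixes of the same type, both of excess at most $\Delta$, and let $a\in D$. If $e(ua)-e(u)\le\Delta$, then $e(u'a)-e(u')=e(ua)-e(u)$.*

**Proof** Let $x=uas$ and $z=u's'$ be optimal completions of $ua$ and $u'$. They are $\mathcal T_0$-aligned by Lemma 5. Lemma 3, applied to the prefix, gives $H(u'as)+H(us')=H(x)+H(z)$. Therefore
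$$e(u'a)-e(u')\le e(ua)-e(u).$$
In particular the left side is at most $\Delta$, so the same argument applies with $u$ and $u'$ interchanged. ∎

**Theorem 7** *Every positive local model satisfies one of the following.*

*(a) MLE is NP-hard. Under every thick prior, a polynomial-time algorithm for SAMPLING implies $NP=RP$.*

*(b) MLE is solvable in polynomial time. For some constant $C$, under the conjugate prior with pseudo-count $Cn$, SAMPLING is solvable in polynomial time, and MAP and EVIDENCE are solvable in deterministic polynomial time.*

**Proof** Suppose MLE is NP-hard. We use the duplication argument of Tosh and Dasgupta (2019). Given $k$ copies of $X$, the parameters that are not within $1/b$ of optimal for $X$ have posterior mass at most $\exp(n^c-k/b)$. So a sampler solves MLE with high probability. This gives $NP\subseteq BPP$, and hence $NP=RP$.

Otherwise Lemma 4 solves MLE and MAP. For the other two problems we build a layered graph. Layer $k$ holds prefixes of length $k$ and excess at most $\Delta$, at most one of each type. Layer $0$ holds the empty prefix.

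To form layer $k+1$, list all $ua$ with $u$ in layer $k$ and $e(ua)\le\Delta$. For each type in the list, keep one prefix of least excess. For each listed $ua$, draw an arc from $u$ to the kept prefix of the same type as $ua$. This arc has label $a$ and cost $e(ua)-e(u)\in[0,\Delta]$.

A layer has at most $(n+1)^{q}$ nodes, so the construction takes polynomial time. Each string $w$ spells at most one path from layer $0$, and that path ends at a node with the type of $w$. We prove two claims by induction on the length of $w$.

*(i) If $e(w)\le\Delta$, then $w$ spells a path of cost $e(w)$, which ends at a node of excess at most $e(w)$.*

Suppose $e(wa)\le\Delta$, and let the path of $w$ end at $u$. By Lemma 6, $e(ua)-e(u)=e(wa)-e(w)$. Thus $e(ua)\le e(wa)\le\Delta$. So the required arc exists, it has the right cost, and its head has excess at most $e(ua)$.

*(ii) If $w$ spells a path of cost at most $\Delta$, then that cost is $e(w)$.*

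Suppose $wa$ spells such a path, and let the path of $w$ end at $u$. By induction, the path of $w$ has cost $e(w)\le\Delta$. The last arc has cost $e(ua)-e(u)\le\Delta$, which equals $e(wa)-e(w)$ by Lemma 6.

Give $\theta\in D^n$ weight $\exp(-\text{cost})$ if it spells a path, and weight zero otherwise. By (i), this equals $\exp(H^*-H(\theta))$ on the set $\Lambda=\{\theta:e(\theta)\le\Delta\}$, whose total weight is at least $1$. By (ii), both weight functions have total at most $q^n e^{-\Delta}=2^{-n}$ outside $\Lambda$. So the normalized path weights are within total variation $2^{-n}$ of the posterior, and the two normalizers agree up to a factor $1+2^{-n}$.

Dynamic programming computes the total path weight and samples a path. The evidence is a known multiple of the ratio of the values of $\sum_\theta e^{-H(\theta)}$ for $X$ and for the empty data set. This solves both problems when $b\le2^{n-2}$. For larger $b$, all $q^n$ parameters can be enumerated in time polynomial in $b$. ∎

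In case (a), the conjugate posterior can be sampled with an NP oracle (Jerrum et al., 1986), and hence with an MLE oracle. So for *every* positive local model there is a thick prior under which MLE and SAMPLING are equivalent under randomized polynomial-time Turing reductions.

## 4. For planted 2-SAT, sampling is hard under every prior

Fix a thick prior $\nu$ with exponent $c$, and a constant $\eta>0$. Suppose that a polynomial-time sampler comes within total variation $1-\eta$ of the posterior on every satisfiable 2-CNF formula.

We use the following result of Zuckerman (2007), which derandomizes that of Håstad (1999). For every $\epsilon>0$, it is NP-hard to distinguish $m$-vertex graphs that have an independent set of size at least $m^{1-\epsilon}$ from those that have none larger than $m^\epsilon$.

### 4.1. The reduction

Let $G$ be a graph on $[m]$, with $m$ large, and set
$$n=m^4,\qquad P=8c,\qquad \epsilon=1/P,\qquad L=\lceil m^{2/3}\rceil,\qquad \rho=\lceil m^{1-\epsilon}\rceil/m .$$
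Draw $\xi$ uniformly from $\{0,1\}^n$. For $S\subseteq[n]$, define
$$\mathrm{Cube}(S)=\{\theta:\theta_i=\xi_i\text{ for all }i\notin S\},\qquad \psi(S)=\log\nu_n(\mathrm{Cube}(S)).$$
The reduction maintains sets $S\subseteq T$, initially $\emptyset$ and $[n]$. It takes two kinds of steps.

**Growth.** Draw a uniformly random map $\pi:[n]\to[m]$. Run the sampler on the formula with the following clauses, all of which $\xi$ satisfies:

- $\theta_i=\xi_i$, for each $i\notin T$;
- $\theta_i=\xi_i$ or $\theta_j=\xi_j$, for each $i,j\in T\setminus S$ such that $\pi(i)\pi(j)$ is an edge of $G$.

From the output $\theta$, form
$$J=J(\theta)=\{\pi(i):i\in T\setminus S,\ \theta_i\ne\xi_i\}.$$
If $J$ is independent and $|J|>m^\epsilon$, record *success*. If $J$ is not independent or $|J|>m^\epsilon$, reset $J$ to $\emptyset$. Then add $T\cap\pi^{-1}(J)$ to $S$.

**Shrinkage.** Draw $B\subseteq[n]$ by including each index independently with probability $\rho$. Replace $T$ by $S\cup(T\cap B)$.

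A *phase* draws $\ell$ uniformly from $\{0,\dots,L-1\}$, takes $\ell$ growth steps, and then takes one shrinkage step. The reduction runs $P$ phases.

The analysis follows the *gap* $g=\psi(T)-\psi(S)$, which the reduction never needs to compute. The gap starts at no more than $n^c=m^{4c}$ and never increases. The next two lemmas are proved in Appendix B.

**Lemma 8** *Suppose $G$ has an independent set of size at least $m^{1-\epsilon}$. With probability at least $4^{-P}$, either success is recorded or the final gap is at most $m^2$.*

**Lemma 9** *The final gap is at most $m^2$ with probability $o(1)$ as $m\to\infty$, uniformly over graphs and samplers.*

**Theorem 10** *Let $\nu$ be any thick prior for planted 2-SAT, and let $\eta>0$. Unless $NP=RP$, no polynomial-time algorithm samples the posterior to within total variation distance $1-\eta$.*

**Proof** Run the reduction, and accept if success is recorded. A graph with no independent set larger than $m^\epsilon$ is never accepted. By Lemmas 8 and 9, a graph with an independent set of size at least $m^{1-\epsilon}$ is accepted with probability at least $4^{-P}-o(1)$. Since $P$ is a constant, repetition gives an RP algorithm for an NP-hard problem. ∎

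### 4.2. Flat binary models

In a flat model with $D=\{0,1\}$, an observation $(I,y)$ imposes the constraint $\theta_I\in R_y$, where $R_y=\{a:W(y\mid a)>0\}$. We discard outputs with $R_y=\emptyset$. Say that an operation *preserves* the model if every $R_y$ is closed under applying it coordinatewise. Write $\oplus_3$ for the parity of three bits.

By the theorem of Schaefer (1978), MLE is tractable if the model is preserved by $\wedge$, $\vee$, $\oplus_3$ or majority. Only the first three survive the passage to Bayesian inference. The proof is in Appendix B.

**Theorem 11** *If a flat binary model is preserved by $\wedge$, $\vee$ or $\oplus_3$, then SAMPLING is solvable in polynomial time under some thick prior. Otherwise it is solvable in polynomial time under no thick prior, unless $NP=RP$.*

## 5. Application: Paired comparisons

For paired comparisons, the conjugate prior with pseudo-count $M$ is
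$$\nu_n(\theta)\propto\exp\big(-\lambda|\theta|(n-|\theta|)\big),\qquad \lambda=2M\log\frac1{4p(1-p)},$$
where $|\theta|$ is the number of strong players. MLE is easy in this model, but a weak prior does not suffice for sampling. Both lemmas of this section are proved in Appendix C.

**Lemma 12** *Suppose $0\le M\le n^{-\kappa}$ for a constant $\kappa>0$. Then a polynomial-time algorithm for SAMPLING gives a fully polynomial randomized approximation scheme for #BIS.*

Theorem 7 uses $M=Cn$. To do much better here, we need a bound on the normalizer of the prior under an arbitrary linear tilt.

**Lemma 13** *Let $\lambda>0$, let $s$ be affine, and let $\widehat H(\theta)=s(\theta)+\lambda|\theta|(n-|\theta|)$. Then*
$$\sum_{\theta\in\{0,1\}^n}e^{-\widehat H(\theta)}\ \le\ (n+1)\,e^{\pi^2/(6\lambda)}\,e^{-\min\widehat H}.$$

**Theorem 14** *For paired comparisons with a given rational pseudo-count $M>0$, SAMPLING is solvable in time $e^{\pi^2/(6\lambda)}$ times a polynomial in the input size. In particular, the time is polynomial for Laplace's add-one prior $M=1$, and indeed for $M=\Omega(1/\log n)$.*

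**Proof** Let $E$ be the negative log-likelihood, let $H=E+\lambda|\theta|(n-|\theta|)$, and let $H^*=\min H$. Round the coefficients in Section 2.2, and $\lambda$, upward to rationals, so that $H$ changes by at most $1/(10b)$ everywhere.

The function $H^*-\lambda|\theta|(n-|\theta|)$ is supermodular, and it lies below the submodular function $E$. The separation theorem of Frank (1982) states that an affine function $s$ lies between any two such functions. The constraints on $s$ are linear, and a violated one can be found by a minimum cut computation. So the ellipsoid method finds $s$ in polynomial time (Grötschel et al., 1988). The resulting $\widehat H$ satisfies $H^*\le\widehat H\le H$.

Draw $\theta$ with probability proportional to $e^{-\widehat H(\theta)}$, by dynamic programming over the number of ones. Accept it with probability $e^{\widehat H(\theta)-H(\theta)}$. An accepted draw has law proportional to $e^{-H}$. By Lemma 13, the acceptance probability is
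$$\frac{\sum_\theta e^{-H(\theta)}}{\sum_\theta e^{-\widehat H(\theta)}}\ \ge\ \frac{e^{-\pi^2/(6\lambda)}}{n+1}.$$
Hence $O(n\,e^{\pi^2/(6\lambda)}\log(2b))$ trials, with polynomially many bits of precision, suffice. ∎

## Appendix A. Proofs from Section 3

We prove Lemma 4. Call two labels *twins* if replacing one by the other in any single slot never changes the distribution $W(\cdot\mid a)$. Keeping one label from each class of twins changes neither $\min E$, nor $\mathrm{LP}(E)$, nor the complexity of MLE. So we assume that distinct labels are never twins.

Call an energy *full* if it gives positive weight to every term in $\mathcal T$. A *bad pair* is a pair $x,z$, on any finite variable set, that is not $\mathcal T$-aligned and is exactly the set of minimizers of some full energy.

### A.1. A bad pair makes MLE hard

Let $x,z\in D^V$ be a bad pair for a full energy $E$, with $\delta=\delta_{t,A}(x,z)<0$. On two copies of $V$, define
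$$F(u,u')=t_A(u,u')+t_A(u',u)+(KE-t)(u)+(KE-t)(u').$$
Since $E$ is full, $F$ is an energy when the constant $K$ is large. Let $F_0=2K\min E$. Then $F=F_0$ at $(x,x)$ and $(z,z)$, and $F=F_0+\delta$ at $(x,z)$ and $(z,x)$. For large $K$, we have $F\ge F_0$ everywhere else.

Given a graph with $N$ edges, take a copy of $V$ for each vertex and sum $F$ over the edges. The minimum of this energy is
$$NF_0+\delta\cdot\mathrm{maxcut}.$$
For some constant $\zeta>0$, it is NP-hard to estimate the maximum cut to within $\zeta N$ (Håstad, 2001). Replace the weights of $F$ by fixed rationals, changing $F$ by at most $\zeta|\delta|/2$ everywhere, and clear denominators. It follows that estimating the minimum of an energy with unary integer weights, to within an additive constant, is NP-hard.

It remains to remove the constants from such an energy. Add a new variable for each $a\in D$, and use it in place of the constant $a$. An assignment to the new variables is a map $f:D\to D$. Consider the constant-free energy
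$$E_0(f)=\sum_{a\in D^r}\sum_{y}W(y\mid a)\,\phi_y(f(a)).$$
By Gibbs' inequality, $f$ minimizes $E_0$ exactly when $W(\cdot\mid f(a))=W(\cdot\mid a)$ for all $a$. Such an $f$ can merge only twins, so it is a permutation. Applying $f^{-1}$ to all coordinates of an assignment preserves every constant-free term.

Add a multiple of $E_0$ with integer weights, large enough to force $f$ to minimize $E_0$. A multiple linear in the total weight suffices. Some minimizer then has $f$ equal to the identity, so the minimum has changed by a known amount. Finally, a constant-free energy with integer weights is a negative log-likelihood, up to a known additive constant. Hence MLE is NP-hard.

### A.2. Without bad pairs, minimizers are aligned

Assume from now on that there are no bad pairs. We claim that *any two minimizers of a full energy are $\mathcal T$-aligned.*

Let $\Phi(x)=(t(x))_{t\in\mathcal T}$, and let $\mathcal P$ be the convex hull of $\Phi(D^V)$. We first check that the points $\Phi(x)$ are distinct vertices of $\mathcal P$. For $d\in D$, define the one-variable energy
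$$E_d(u)=\sum_{k=1}^r\ \sum_{a\in D^r:\,a_k=d}\ \sum_y W(y\mid a)\,\phi_y(a_1,\dots,a_{k-1},u,a_{k+1},\dots,a_r).$$
By Gibbs' inequality its minimizers are the twins of $d$, so $d$ is the only one. Applying $E_{x_v}$ to each variable $v$ and summing gives an energy whose only minimizer is $x$. Energies are linear functions of $\Phi$, so $\Phi(x)$ is a vertex, and no other assignment maps to it.

Now let $w$ be the weight vector of a full energy. Its minimizers correspond to the vertices of a face $\mathcal Q$ of $\mathcal P$. Fix a minimizer $z$, a term $t$ and a set $A$. As functions of $x$, both $t_A(x,z)$ and $t_A(z,x)$ are terms. Hence $\delta_{t,A}(x,z)$ is an affine function of $\Phi(x)$, and it vanishes at $x=z$.

Suppose $\Phi(x)$ and $\Phi(z)$ span an edge of $\mathcal Q$. Pick a linear functional $w'$ that is minimized over $\mathcal Q$ exactly on this edge. For small $\tau>0$, the weights $w+\tau w'$ define a full energy whose only minimizers are $x$ and $z$. This pair is not bad, so $\delta_{t,A}(x,z)\ge0$.

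A polytope lies in the cone generated by its edges at any vertex. So the affine function is nonnegative on all of $\mathcal Q$, which proves the claim.

### A.3. The linear program is exact

Let $E$ be an energy on $V$. The constraints of its linear program are rational, so there is a rational optimal solution $(p_v,\mu_t)$. Let $m$ be a common denominator, and let $\mathfrak S$ be the group of permutations of $[m]$.

For each $v$, choose a list $\pi_v:[m]\to D$ with empirical distribution $p_v$. For each $t$, choose a table of $m$ rows from $D^r$ with empirical distribution $\mu_t$. If slot $k$ of $t$ holds $v$, then column $k$ of this table equals $\pi_v\circ\sigma_{t,k}$ for some $\sigma_{t,k}\in\mathfrak S$.

Define an energy $\widetilde E$ on $V\times\mathfrak S$ as follows. For each $t$ and each $g\in\mathfrak S$, include a copy of $t$ with weight $w_t/m!$, in which a variable $v$ in slot $k$ is replaced by $(v,\sigma_{t,k}g)$. This energy has three properties.

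1. The assignment $(v,g)\mapsto\pi_v(g(1))$ has value $\mathrm{LP}(E)$, because copy $g$ of $t$ reads row $g(1)$ of its table.
2. For $x\in D^V$, the assignment $(v,g)\mapsto x_v$ has value $E(x)$.
3. For each $h\in\mathfrak S$, the energy is invariant under the relabeling $(v,g)\mapsto(v,gh)$.

By 1 and 2, it suffices to find a minimizer of $\widetilde E$ that does not depend on $g$.

Add a small common weight to all terms on $V\times\mathfrak S$. The resulting energy $E'$ is full and still satisfies 3. If the added weight is small enough, every minimizer of $E'$ also minimizes $\widetilde E$.

Identify $D$ with $[q]$, and let $x$ be a minimizer of $E'$ with the largest coordinate sum. Let $z$ be its relabeling by any $h\in\mathfrak S$. Then $z$ is a minimizer of the same type as $x$, and the two are aligned by Section A.2. Lemma 3, with $P$ the whole variable set, gives
$$E'(\max(x,z))+E'(\min(x,z))=E'(x)+E'(z),$$
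where the maximum and minimum are coordinatewise. So $\max(x,z)$ is also a minimizer. The choice of $x$ forces $z\le x$, and equality of types then forces $z=x$. Since $h$ was arbitrary, $x$ does not depend on $g$. Thus $\mathrm{LP}(E)=\min E$.

### A.4. Exact minimization

Let $E$ have integer weights with total $N$, and let $d$ be a common denominator of the entries of $W$. Each $e^{-E(x)}$ is a multiple of $d^{-N}$ in $(0,1]$. So distinct values of $E$ differ by at least $d^{-N}/2$.

By computing the logarithms to polynomially many bits, we can find $\mathrm{LP}(E)=\min E$ to within $d^{-N}/8$ in polynomial time. The same holds after some variables are replaced by constants. Fix the variables one at a time, each time choosing a label with the least computed value. The result is an exact minimizer. ∎

## Appendix B. Proofs from Section 4

### B.1. Proof of Lemma 8

Fix an independent set $K$ of size $\rho m$. Call a state $(\xi,S,T)$ *settled* if $g\le m^2$, or if a shrinkage step would bring the gap to at most $g/\sqrt m$ with probability at least $1/2$.

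*Claim.* From an unsettled state, with probability at least $\eta/4$, a growth step records success or multiplies the gap by at most $1-1/(2\sqrt m)$.

For $J\subseteq[m]$, write $S_J=S\cup(T\cap\pi^{-1}(J))$. The set $\pi^{-1}(K)$ has the same law as the set $B$ in a shrinkage step. Since the state is unsettled, with probability greater than $1/2$ we have
$$\psi(S_K)>\psi(S)+g/\sqrt m .$$
Fix such a $\pi$. Every point of $\mathrm{Cube}(S_K)$ satisfies the formula, so the satisfying assignments have prior mass at least $e^{\psi(S_K)}$. For any satisfying $\theta$, the set $J(\theta)$ is independent and $\theta\in\mathrm{Cube}(S_{J(\theta)})$. Hence the posterior probability that $J(\theta)=J$ is at most $e^{\psi(S_J)-\psi(S_K)}$.

There are at most $2^m$ sets $J$. So with probability at least $1-2^{-m}$, a posterior draw gives an independent set $J$ with
$$\psi(S_J)\ge\psi(S_K)-m\log4 .$$
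The sampler's output does so with probability at least $\eta-2^{-m}\ge\eta/2$. In that event, either success is recorded or $S$ becomes $S_J$. In the latter case the gap falls by at least $g/\sqrt m-m\log 4$. This is at least $g/(2\sqrt m)$, because $g>m^2$ and $m$ is large. The claim follows.

Now condition on the history before some phase, and imagine taking all $L$ growth steps. Let $U$ count those steps that start from an unsettled state before any success has been recorded. The gap is at most $m^{4c}$, never increases, and exceeds $1$ in unsettled states. So the event in the claim can occur in at most $2\sqrt m\log(m^{4c})+2$ of these steps. Therefore
$$\mathbb E[U]\le\frac4\eta\Big(2\sqrt m\log(m^{4c})+2\Big)\le \frac L2$$
for large $m$. Since $\ell$ is uniform, with probability at least $1/2$ the state after $\ell$ steps is settled or success has been recorded.

It follows that, with conditional probability at least $1/4$, the phase ends with success recorded or with gap at most $\max(m^2,\,g_0/\sqrt m)$, where $g_0$ is the gap at its start. With probability at least $4^{-P}$ this happens in every phase. Since $m^{4c}/(\sqrt m)^P=1$, the lemma follows. ∎

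### B.2. Proof of Lemma 9

Condition on the phase lengths, and draw all the maps $\pi$ and sets $B$ in advance. The final pair $(S,T)$ is determined by these draws and by the sequence $\mathbf J$ of sets used in the growth steps. Each such set has size at most $m^\epsilon$, and there are at most $2^{mPL}$ possible sequences. We bound the probability for each fixed $\mathbf J$ and then take a union bound.

For fixed $\mathbf J$, the pair $(S,T)$ is independent of $\xi$. As the coordinates of $\xi$ in $T\setminus S$ vary, the $2^{|T\setminus S|}$ resulting sets $\mathrm{Cube}(S)$ partition $\mathrm{Cube}(T)$. So, whatever the prior,
$$\mathbb E_\xi[e^{-g}]=\mathbb E_\xi\left[\frac{\nu_n(\mathrm{Cube}(S))}{\nu_n(\mathrm{Cube}(T))}\right]=2^{-|T\setminus S|}.$$

An index $i$ ends in $T\setminus S$ exactly when it lies in all $P$ sets $B$ and satisfies $\pi(i)\notin J$ in every growth step. These events are independent across $i$. Each has probability at least
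$$\rho^P(1-m^{\epsilon-1})^{PL}\ \ge\ \frac1{2m}$$
for large $m$, since $\rho^P\ge 1/m$ and $\epsilon\le1/8$. Therefore
$$\mathbb E[e^{-g}]\le\Big(1-\frac1{4m}\Big)^n\le e^{-m^3/4}.$$
By Markov's inequality and the union bound, the final gap is at most $m^2$ with probability at most $2^{mPL}e^{m^2-m^3/4}=o(1)$. ∎

### B.3. Proof of Theorem 11

**Tractable cases.** If $\oplus_3$ preserves the model, the constraints are linear equations modulo $2$. Gaussian elimination then samples the posterior of the uniform prior.

If $\wedge$ preserves the model, the constraints are Horn formulas. They have a least solution, which can be found in polynomial time. Under the thick prior $\nu_n(\theta)\propto4^{-n|\theta|}$, all other solutions together have posterior mass at most $2^{-n}$. This suffices when $b\le2^n$, and for larger $b$ we enumerate. The case of $\vee$ is symmetric.

**Hard cases.** Suppose none of the three operations preserves the model. By flatness, every tuple lies in the same number of relations $R_y$. If a constant tuple lay in all of them, each $R_y$ would be $\{0,1\}^r$, and $\wedge$ would preserve the model. So no constant operation preserves it.

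Schaefer's theorem states that satisfiability for a finite set of nonempty Boolean relations is NP-complete unless the set is preserved by a constant, $\wedge$, $\vee$, $\oplus_3$ or majority. A sampler finds satisfying assignments. So we may assume that majority preserves the model. Negation does not, because
$$a\oplus b\oplus c=\mathrm{maj}\big(\neg\,\mathrm{maj}(a,b,c),\ c,\ \mathrm{maj}(a,b,\neg c)\big).$$

We now express a clause by a gadget with no undetermined auxiliary variables. The relation that it defines is a known weak base (Lagerkvist, 2014), and we verify the construction directly.

Take six variables, named by the strings in $\{0,1\}^3\setminus\{001,110\}$. Consider each $3\times r$ matrix whose rows lie in some $R_y$ and whose columns are among these strings. For each such matrix and $y$, impose $R_y$ on the variables named by the columns. The three coordinate projections are solutions. Let $f$ be any solution.

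- Rows $(a,a,a)$ show that $u\mapsto f(uuu)$ preserves the model. This map is neither constant nor negation, so $f(000)=0$ and $f(111)=1$.
- Rows $(a,b,b)$ show that $(u,v)\mapsto f(uvv)$ preserves the model. This map is neither $\wedge$ nor $\vee$, so $f(100)\ne f(011)$.
- In the same way, rows $(a,b,a)$ give $f(010)\neq f(101)$.

Thus $f$ is determined by $(f(011),f(101))$. The projections give the values $(0,1)$, $(1,0)$ and $(1,1)$.

Suppose $(0,0)$ also occurs, so that $f$ is parity. Then each $R_y$ contains $a\oplus b\oplus c$ whenever $a,b,c\in R_y$ have no coordinate with $a_i=b_i\ne c_i$. Take arbitrary $a,b,c\in R_y$, and let $h=\mathrm{maj}(a,b,c)\in R_y$. The triple $(a,b,h)$ meets the condition, so $d=a\oplus b\oplus h\in R_y$. The triple $(d,c,h)$ also meets it, since $c_i\ne h_i$ implies $a_i=b_i$ and hence $d_i=h_i$. So $d\oplus c\oplus h=a\oplus b\oplus c$ lies in $R_y$. This means that $\oplus_3$ preserves the model, a contradiction.

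The gadget therefore fixes two variables to $0$ and $1$, makes two pairs complementary, and imposes one clause. Given a 2-CNF formula on $n$ variables, add the tautologies $\theta_i\vee\neg\theta_i$. Use $2n+2$ coordinates, one for each literal and one for each constant, and apply the gadget to every clause. The solutions are exactly the points $(\theta,\neg\theta,0,1)$ for which $\theta$ satisfies the formula.

A sampler under a thick prior $\nu$ thus gives a sampler for planted 2-SAT under the prior
$$\nu'_n(\theta)\propto\nu_{2n+2}(\theta,\neg\theta,0,1).$$
This prior is thick, so Theorem 10 applies. ∎

## Appendix C. Proofs from Section 5

### C.1. Proof of Lemma 12

Approximately counting the down-sets of a partial order is equivalent to #BIS (Dyer et al., 2004). By self-reducibility, it reduces to sampling them almost uniformly (Jerrum et al., 1986). So it suffices to sample uniformly from the points of $\{0,1\}^m$ that satisfy given constraints $\theta_i\ge\theta_j$.

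Let $\alpha=\log(2p)$ and $\beta=-\log(2-2p)$, so that $0<\alpha<\beta$. Suppose $i$ beats $j$ in $k$ games and loses in $l$. Relative to the states with $\theta_i=\theta_j$, the state $(1,0)$ has log-likelihood $k\alpha-l\beta$ and the state $(0,1)$ has log-likelihood $l\alpha-k\beta$. These sum to $-(k+l)(\beta-\alpha)$.

By Dirichlet's approximation theorem, for any $N$ there are integers $1\le k\le N$ and $l\ge0$ with $|k\alpha-l\beta|\le\beta/N$. We find them by search and multiply both by $\lceil\sqrt N\rceil$. The two log-likelihoods become $O(N^{-1/2})$ and $-\Omega(\sqrt N)$. For polynomially large $N$, this enforces all the constraints to any inverse polynomial accuracy.

To neutralize the prior, add $N'$ further pairs of players, so that $n=m+2N'$. Force each new pair into the state $(1,0)$ by polynomially many wins of its first player. If $h$ of the original players are strong, then
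$$|\theta|(n-|\theta|)=N'^2+N'm+h(m-h).$$
The log-prior therefore varies by at most $\lambda m^2=O(n^{-\kappa}m^2)$ over the remaining choices. A polynomially large $N'$ makes this as small as required. ∎

### C.2. Proof of Lemma 13

Order the coordinates so that the coefficients of $s$ satisfy $s_1\le\dots\le s_n$. Let $\mathrm{inv}(x)$ count the pairs $i<j$ with $x_i=0$ and $x_j=1$. We first show that
$$\widehat H(x)\ge\min\widehat H+\lambda\,\mathrm{inv}(x).\tag{1}$$

Take the least concave majorant of the partial sums of $x$, and let $y_1\ge\dots\ge y_n$ be its increments. Then $[n]$ splits into consecutive blocks, on each of which $y$ equals the mean of $x$. The partial sums of $y$ dominate those of $x$, and the totals agree. Summation by parts gives $s(y)\le s(x)$.

Let $z_i=\mathbf 1[U\le y_i]$, with $U$ uniform on $[0,1]$. Then $\mathbb E z=y$ and $\mathbb E|z|=|x|$, so
$$\min\widehat H\ \le\ \mathbb E\,\widehat H(z)\ \le\ \widehat H(x)-\lambda\operatorname{Var}|z|.$$
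We have $\operatorname{Var}|z|=\sum_{i,j}(\min(y_i,y_j)-y_iy_j)$. The pairs within one block contribute its number of zeros times its number of ones. The pairs from two different blocks contribute twice the number of zeros in the earlier block times the number of ones in the later. So $\operatorname{Var}|z|\ge\mathrm{inv}(x)$, which proves (1).

For each one in $x$, record the number of zeros before it. These numbers form an integer partition of $\mathrm{inv}(x)$, and together with $|x|$ they determine $x$. Therefore
$$\sum_x e^{-\lambda\,\mathrm{inv}(x)}\ \le\ (n+1)\prod_{j\ge1}\frac1{1-e^{-\lambda j}}.$$
The logarithm of the product is $\sum_{k\ge1}\frac1{k(e^{\lambda k}-1)}\le\frac{\pi^2}{6\lambda}$. Combining this with (1) proves the lemma. ∎
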